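\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\LARGE \bf Sharp Overshoot Exponents of Continuous-Time Distributed Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large the value estimate of a single agent can become before a continuous-time distributed dynamic programming (DP) algorithm converges. We study the two algorithms of Lee, Lim and Kim on undirected networks of $N$ agents with bounded rewards. For their decoupled algorithm, the worst-case overshoot is $N^{1/4+o(1)}$ on every Markov decision process. For their Wang--Elia algorithm, the worst-case exponent at discount factor $\gamma$ is $\max\{1/4,\,1/2-\sqrt{(1-\gamma)/8}\}$, so decoupling improves it exactly when $\gamma>1/2$. Both results follow from one formula for general linear Laplacian-coupled algorithms. We then prove that no such algorithm that converges from every initial state with bounded variables has an exponent below $(2-\sqrt2)/4$. The decoupled algorithm attains this limit once one of its gains is raised from $1$ to $\sqrt2$.
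\end{abstract}

\section{Introduction}

In a networked multi-agent Markov decision process (MDP), each agent knows its own reward and talks to its neighbors in a graph. All agents want the value function of the average reward. Lee, Lim and Kim~\cite{lee} proposed two continuous-time dynamic programming (DP) algorithms for this task. Version~1 adds the proportional-integral coupling of Wang and Elia~\cite{wang} to the Bellman dynamics. Version~2 separates value estimation from parameter mixing. Both converge on every connected undirected graph, and they behave alike in the five-agent experiment of~\cite{lee}.

Convergence does not tell an agent how wrong its estimate can be along the way. With bounded rewards, the target is bounded independently of the number $N$ of agents, and so is the trajectory of the centralized DP. We ask whether the distributed estimates share this property, and whether the decoupling in version~2 makes a difference.

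We find that the largest estimate grows as a power of $N$ in the worst case, and we compute the power. The contributions are the following.
\begin{enumerate}
\item For every linear Laplacian-coupled algorithm with a bounded Euclidean response, the exponent is $(1-\sin\vartheta^*)/2$. Here $\vartheta^*$ is the half-angle of the largest sector of \emph{complex} Laplacian eigenvalues that the algorithm would tolerate. This angle matters although all our Laplacians are symmetric.
\item Version~2 has exponent $1/4$ on every MDP. The worst-case exponent of version~1 is $1/4$ for $\gamma\le1/2$ and increases to $1/2$ as $\gamma\to1$.
\item Among linear Laplacian-coupled algorithms that converge from every initial state with bounded variables, the least possible exponent is $(2-\sqrt2)/4\approx0.146$, whatever the order of the algorithm. A retuned version~2 attains it.
\item For both versions, the same exponents govern the steady-state error under bounded reward disturbances and under common noise.
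\end{enumerate}

The convergence analyses in~\cite{lee,wang,lim} use Euclidean norms, as do those of the proportional-integral consensus filter~\cite{freeman,kia} that forms the second stage of version~2. Even a Euclidean bound that is uniform over graphs controls one agent only up to a factor $\sqrt N$. We know of no earlier improvement of this factor for these algorithms, and of no lower bound. Other scaling studies concern variance on lattices~\cite{bamieh}, loss of stability in high-order consensus~\cite{tegling}, and maximum-norm bounds for specially designed formations~\cite{hansson}. Stability regions in the eigenvalue plane are classical~\cite{pecora}. For \emph{directed} graphs, Gharesifard and Cort\'es~\cite{gharesifard} found that the Wang--Elia dynamics with zero objective require eigenvalues in a sector of half-angle $\pi/6$, and introduced a proportional gain to remove this restriction.

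Our upper bound rests on the $\ell^p$ sector inequality of Liskevich and Perelmuter~\cite{liskevich}. Carbonaro and Dragi\v{c}evi\'c~\cite{carbonaro} proved a functional calculus with the same angle, and the Ornstein--Uhlenbeck operator shows that this angle is optimal~\cite{garcia}. Our lower bound starts from the known fact that trees have non-real $\ell^p$ spectrum~\cite{figa}. To obtain the exact power of $N$, we construct finite, unweighted graphs of bounded degree that approach the extremal angle with the right number of nodes.

\section{Preliminaries}

\subsection{Notation and terminology}
We write $\ii$ for the imaginary unit and $\|\cdot\|_p$ for the $\ell^p$ norm of a complex vector and for the induced matrix norm. The norm $\|\cdot\|_{L^r}$ is taken over time $t\ge0$. For $0<\vartheta<\pi/2$, let
\[
S_\vartheta:=\{\lambda\in\mathbb C\setminus\{0\}:|\arg\lambda|\le\vartheta\}.
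\]
The letters $c$ and $K$ denote positive constants that may change between lines. They may depend on the MDP and the algorithm, but not on $N$ or $t$.

\subsection{Graph theory}
All graphs are finite, simple, undirected, unweighted and connected. The Laplacian $L$ of a graph with $N\ge2$ nodes satisfies $\|L\|_\infty\le2N$, and its nonzero eigenvalues are at least $4/N^2$~\cite{mohar}. The orthogonal projection onto its kernel is $J:=\mathbf 1_N\mathbf 1_N^T/N$. If $L=\sum_j\lambda_j\xi_j\xi_j^T$ with orthonormal $\xi_j$ and $F$ is a matrix-valued function, then $F(L):=\sum_j\xi_j\xi_j^T\otimes F(\lambda_j)$.

\subsection{Markov decision process}
Fix a policy $\pi$ of a finite MDP with discount factor $\gamma\in(0,1)$. Let $P^\pi$ be its transition matrix, $D$ the diagonal matrix of a positive stationary distribution, and $\Phi$ a feature matrix with $q$ independent columns. Define
\[
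A:=\Phi^TD(I-\gamma P^\pi)\Phi,\qquad
\psi:=\max_{\mu\in\operatorname{spec}A}|\arg\mu|.
\]
The matrix $P^\pi$ is nonexpansive in the $D$-weighted Euclidean norm~\cite{tsitsiklis}. Hence, for $\xi\ne0$, the number $\xi^*A\xi/\|\Phi\xi\|_D^2$ lies in the disc of center $1$ and radius $\gamma$. Thus $A$ is invertible and
\begin{equation}
\psi\le\arcsin\gamma.\label{eq:psi}
\end{equation}
This bound cannot be improved. For a deterministic cycle of $n$ states with $\Phi=I$, the eigenvalues of $A$ are $(1-\gamma\omega)/n$ with $\omega^n=1$, so $\psi\to\arcsin\gamma$ as $n\to\infty$.

\section{Multi-agent MDP}

Agent $i$ has an expected reward vector $R_i^\pi$ and forms $b_i:=\Phi^TDR_i^\pi$. The projected Bellman equation of the average reward has the solution
\[
\theta^c:=A^{-1}\frac1N\sum_{i=1}^Nb_i.
\]
A bar denotes stacking over agents, and $\bar L:=L\otimes I_q$, $\bar A:=I_N\otimes A$. We normalize the rewards by $\|\bar b\|_\infty\le1$. Since $\Phi^TD$ is onto, bounding the $R_i^\pi$ instead changes only constants.

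A \emph{linear distributed DP} is a system
\begin{equation}
\begin{split}
\frac{d}{dt}\bar x_t&=F(L)\bar x_t+B(L)\bar b,\qquad \bar x_0=X(L)\bar b,\\
\bar y_t&=C(L)\bar x_t+E(L)\bar b,
\end{split}\label{eq:general}
\end{equation}
where $x_t^i\in\mathbb R^d$ is the state of agent $i$ and $y_t^i\in\mathbb R^q$ is its estimate. The real polynomial matrices $F,B,C,E,X$ may depend on $A$, but not on the graph or the rewards. Any fixed order, any fixed number of communication hops, and a local warm start are allowed. The response is $\bar y_t=H_t(L)\bar b$, where
\[
H_t:=E+Ce^{tF}X+C\int_0^te^{\tau F}B\,d\tau
\]
is an entire function of $\lambda$.

\begin{definition}
The DP~\eqref{eq:general} is \emph{exact} on a class of graphs if, on each of them, for every $\bar b$ and \emph{every} initial state, $\bar x_t$ stays bounded and $y_t^i\to\theta^c$ for all $i$. When no class is named, all graphs are meant. The DP is \emph{$\ell^2$-bounded} if $\sup_{t\ge0,\lambda\ge0}\|H_t(\lambda)\|_2<\infty$.
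\end{definition}

In an $\ell^2$-bounded DP, the root mean square of the estimates over the agents is bounded uniformly in time and in the graph. Our question concerns the worst agent.

\begin{problem}[Overshoot problem]
Let $\Omega(N)$ be the supremum of $\|H_t(L)\|_\infty$ over all $t\ge0$ and all graphs with at most $N$ nodes. Find the \emph{overshoot exponent}
\[
\alpha:=\lim_{N\to\infty}\frac{\ln(1+\Omega(N))}{\ln N}.
\]
\end{problem}

The MDP is held fixed in this limit. Only the network and the rewards vary.

\section{Overshoot of continuous-time distributed dynamic programming}

We first solve the problem for a general DP and then apply the solution to the two algorithms of~\cite{lee}.

\subsection{General linear dynamic programming}
For large $\re s$, the Laplace transform of $H_t(\lambda)$ is $T(s,\lambda)/s$, where
\[
T(s,\lambda):=E+C(sI-F)^{-1}(B+sX).
\]
Write each entry of $T$ as $U/V$ with coprime polynomials $U,V$ in $(s,\lambda)$. Each $V$ divides $\det(sI-F(\lambda))$. An \emph{unstable pole} is a point $(s,\lambda)\in\mathbb C^2$ with $\re s>0$ and $\lambda\ne0$ at which one of these denominators vanishes. The \emph{critical angle} is
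\[
\vartheta^*:=\inf\Big(\big\{|\arg\lambda|:(s,\lambda)\text{ unstable pole}\big\}\cup\big\{\tfrac\pi2\big\}\Big).
\]

\begin{proposition}[Overshoot exponent]\label{prop:general}
Every $\ell^2$-bounded linear distributed DP has the overshoot exponent
\[
\alpha=\frac{1-\sin\vartheta^*}{2}.
\]
If $0<\alpha'<\alpha$, then an overshoot of at least $cN^{\alpha'}$ occurs, for all large $N$, on regular graphs whose degree does not depend on $N$.
\end{proposition}

The proof is in Appendix~\ref{app:general}. Complex values of $\lambda$ enter for the following reason. On a graph whose layers grow exponentially, the equation $Lf=\lambda f$ can be solved layer by layer, and for suitable non-real $\lambda$ the solution decays exponentially. It fails only on the last layer. In the maximum norm, it is therefore an eigenvector up to an error that is a negative power of $N$.

\subsection{Distributed dynamic programming version~1}
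We include a proportional gain $k>0$ and consider
\begin{equation}
\begin{split}
\frac{d}{dt}\bar\theta_t&=-\bar A\bar\theta_t+\bar b-k\bar L\bar\theta_t-\bar L\bar w_t,\\
\frac{d}{dt}\bar w_t&=\bar L\bar\theta_t,
\end{split}\label{eq:v1}
\end{equation}
with zero initial state and output $\bar y_t=\bar\theta_t$. Version~1 of~\cite{lee} is the case $k=1$.

\begin{proposition}[Exponent of version~1]\label{prop:v1}
The DP~\eqref{eq:v1} is exact and $\ell^2$-bounded, and its overshoot exponent is
\[
\alpha_1=\max\left\{\frac{2-k}{4},\ \frac12-\sqrt{\frac{1-\sin\psi}{8}}\right\}.
\]
For $k=1$, the supremum of $\alpha_1$ over all MDPs and features with discount factor $\gamma$ is
\[
\begin{cases}
1/4,&\gamma\le1/2,\\
1/2-\sqrt{(1-\gamma)/8},&\gamma>1/2.
\end{cases}
\]
\end{proposition}

The proof is in Appendix~\ref{app:v1}. Multiplying $L$ by a positive constant, as in~\cite{lim}, leaves $\vartheta^*$ unchanged. Hence no fixed choice of proportional and integral gains removes the term containing $\psi$.

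The result also covers the continuous-time form of gradient tracking~\cite{nedic}, which is known to be an integral action~\cite{notarnicola}. Indeed, the system $\dot{\bar\theta}=-\bar L\bar\theta-\bar z$, $\dot{\bar z}=-\bar L\bar z+\bar A\dot{\bar\theta}$ with $\bar\theta_0=0$ and $\bar z_0=-\bar b$ has the same response as~\eqref{eq:v1} with $k=2$.

\subsection{Distributed dynamic programming version~2}
With the same gain in the mixing stage, the decoupled DP reads
\begin{equation}
\begin{split}
\frac{d}{dt}\bar\theta_t&=-\bar A\bar\theta_t+\bar b-\bar L\bar\theta_t,\\
\frac{d}{dt}\bar w_t&=\bar\theta_t-\bar w_t-k\bar L\bar w_t-\bar L\bar v_t,\\
\frac{d}{dt}\bar v_t&=\bar L\bar w_t,
\end{split}\label{eq:v2}
\end{equation}
with zero initial state and output $\bar y_t=\bar w_t$. Version~2 of~\cite{lee} is the case $k=1$.

\begin{proposition}[Exponent of version~2]\label{prop:v2}
The DP~\eqref{eq:v2} is exact and $\ell^2$-bounded. On every MDP, its overshoot exponent is
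\[
\alpha_2=\frac{2-\min\{k,\sqrt2\}}{4}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:v2}. For $k=1$ we have $\alpha_2=1/4\le\alpha_1$. The inequality is strict if and only if $\psi>\pi/6$, and MDPs with this property exist if and only if $\gamma>1/2$. Decoupling helps because it keeps the complex eigenvalues of $A$ out of the integral loop.

\subsection{The best possible exponent}
Raising $k$ beyond $\sqrt2$ does not lower $\alpha_2$. The next result shows that more states, more hops and a warm start do not lower it either.

\begin{proposition}[Universal lower bound]\label{prop:limit}
Let $0<\alpha'<(2-\sqrt2)/4$. There is a degree $\Delta$, depending only on $\alpha'$, with the following property. If a linear distributed DP is exact on $\Delta$-regular graphs, then for all large $N$ its overshoot is at least $cN^{\alpha'}$ on some $\Delta$-regular graph with at most $N$ nodes.

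In addition, the overshoot of every exact linear distributed DP on complete binary trees grows at least as a positive power of the number of nodes.
\end{proposition}

The proof is in Appendix~\ref{app:limit}. By Propositions~\ref{prop:v2} and~\ref{prop:limit}, the least exponent of an exact linear distributed DP is $(2-\sqrt2)/4$ on every MDP, and~\eqref{eq:v2} with $k=\sqrt2$ attains it. Since the degree is fixed before the algorithm, the lower bound also covers coefficients computed from node degrees, such as normalized or Metropolis weights.

Both requirements in the definition of exactness are needed. Consider the systems
\begin{align*}
\dot{\bar x}&=-\bar L\bar x,&\bar x_0&=\bar b,&\bar y&=\bar A^{-1}\bar x,\\
\dot{\bar x}&=\bar b-\bar L\bar x,&\bar x_0&=0,&\bar y&=\bar A^{-1}(\bar b-\bar L\bar x).
\end{align*}
Both have the response $e^{-tL}\otimes A^{-1}$, and hence the constant overshoot $\|A^{-1}\|_\infty$. The first has bounded states but depends on its initialization. The second gives the right limit from every initial state, but its state drifts linearly when $\theta^c\ne0$. The restriction to node variables also matters: storing only the differences $x^i-x^j$ of the second system, one per edge, removes the drift.

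\subsection{Persistent errors}
In temporal difference learning, rewards are sampled and the input is perturbed at all times. The overshoot then becomes a steady-state effect. Two sampling scenarios are described in~\cite{lee}: one shared environment, and independent copies of it. We idealize them by common and by independent white noise in the rewards.

\begin{proposition}[Steady-state errors]\label{prop:noise}
Consider~\eqref{eq:v1} or~\eqref{eq:v2}, with exponent $\alpha$. Worst cases below are taken over the stated inputs and over graphs with at most $N$ nodes.
\begin{enumerate}
\item If $\bar b$ is replaced by $\bar b+\bar e_t$ with $\|\bar e_t\|_\infty\le1$, then the worst value of $\limsup_{t\to\infty}\max_i\|y_t^i-\theta^c\|_\infty$ is $N^{\alpha+o(1)}$.
\item If $b_i\,dt$ is replaced by $b_i\,dt+\sigma_i\,dW_t$, where $W$ is one scalar Brownian motion and $\|\bar\sigma\|_\infty\le1$, then the worst limiting variance of an entry of $\bar y_t$ is $N^{2\alpha+o(1)}$.
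\item If each agent instead has its own independent Brownian motion, then this variance is $O(1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:noise}.

\begin{example}
The example in~\cite{lee} has $\gamma=0.8$ and two features that are multiples of the indicators of complementary sets of states. The stationary flows between the two sets are equal, so $A$ is symmetric and $\psi=0$. The table compares it with deterministic cycles with $\Phi=I$. Entries are rounded, and the last row is a limit as the cycle length grows.
\begin{center}\small
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{version 1}&\multicolumn{2}{c}{version 2}\\
gain $k$&$1$&$\sqrt2$&$1$&$\sqrt2$\\\hline
example of~\cite{lee}&0.250&0.146&0.250&0.146\\
4-cycle, $\gamma=0.8$&0.283&0.283&0.250&0.146\\
10-cycle, $\gamma=0.8$&0.342&0.342&0.250&0.146\\
long cycle, $\gamma=0.99$&0.465&0.465&0.250&0.146
\end{tabular}
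\end{center}
Thus the MDP used in~\cite{lee} is one on which the two versions have the same exponent.
\end{example}

\section{Conclusion}
We determined the worst-case overshoot exponent of linear continuous-time distributed DP on undirected networks. Decoupling makes the exponent independent of the MDP, and one change of gain makes it optimal among exact linear designs. The results are asymptotic and concern the worst graphs and rewards. They do not identify the $N^{o(1)}$ factors or the network size at which the growth becomes visible. It remains open whether nonlinear dynamics with node variables can avoid the exponent $(2-\sqrt2)/4$ while remaining exact.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

Let $h_t(\lambda)$ denote an entry of $H_t(\lambda)$, and $U/V$ the corresponding entry of $T$. The norm $\|H_t(L)\|_\infty$ lies between the largest of the norms $\|h_t(L)\|_\infty$ and $q$ times that value, so we may argue entry by entry. The first two lemmas give the upper bound, and the next two give the lower bound.

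\begin{lemma}\label{lem:contour}
Let $0<\vartheta<\pi/2$ and $2<p<\infty$ satisfy $1-2/p<\sin\vartheta$. For a graph with $N\ge2$ nodes, let $\Gamma$ be the boundary of $\{\lambda\in S_\vartheta:N^{-3}\le|\lambda|\le4N\}$. Then every entire function $h$ satisfies
\begin{equation}
h(L)=h(0)J+\frac1{2\pi\ii}\oint_\Gamma h(\lambda)(\lambda I-L)^{-1}d\lambda,\label{eq:cauchy}
\end{equation}
and, with $K$ depending only on $p$ and $\vartheta$,
\begin{equation}
\oint_\Gamma\|(\lambda I-L)^{-1}\|_\infty|d\lambda|\le KN^{1/p}\ln N.\label{eq:contour}
\end{equation}
\end{lemma}
\begin{proof}
The contour encloses exactly the nonzero eigenvalues, which gives~\eqref{eq:cauchy}.

For the two segments of $\Gamma$, we reproduce the sector inequality of~\cite{liskevich} on graphs. Let $\kappa(z):=|z|^{p-2}z$, $\vartheta_p:=\arcsin(1-2/p)$ and $\|f\|_p=1$. Then
\[
\zeta:=\sum_i[Lf]_i\overline{\kappa(f_i)}
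=\sum_{\text{edges }ij}(f_i-f_j)\overline{(\kappa(f_i)-\kappa(f_j))}.
\]
Along the segment $z=f_j+\tau\delta$ with $\delta=f_i-f_j$, differentiation gives
\[
\delta\,\overline{\frac{d}{d\tau}\kappa(z)}
=\frac p2|z|^{p-2}|\delta|^2\Big(1+\Big(1-\frac2p\Big)\omega\Big),\quad|\omega|=1.
\]
This number lies in the closed convex cone $S_{\vartheta_p}\cup\{0\}$, and hence so does $\zeta$. If $|\arg\lambda|=\vartheta$, H\"older's inequality yields
\[
\|(\lambda I-L)f\|_p\ge|\lambda-\zeta|\ge|\lambda|\sin(\vartheta-\vartheta_p).
\]
Thus $\|(\lambda I-L)^{-1}\|_\infty\le KN^{1/p}/|\lambda|$ on the segments.

On the outer arc, $\|L\|_\infty\le|\lambda|/2$, so the resolvent has norm at most $2/|\lambda|$. On the inner arc, the resolvent is $J/\lambda$ plus a matrix of $\ell^2$ norm at most $N^2$. Its $\ell^\infty$ norm is therefore at most $N^3+N^{5/2}\le2/|\lambda|$. Integration gives~\eqref{eq:contour}.
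\end{proof}

\begin{lemma}\label{lem:sector}
If the DP is $\ell^2$-bounded and $0<\vartheta<\vartheta^*$, then $|h_t(\lambda)|$ is bounded uniformly over $t\ge0$ and $\lambda\in S_\vartheta$.
\end{lemma}
\begin{proof}
We first use the Bernstein--Walsh argument for rational functions. Let $K_0$ bound $|h_t(\lambda)|$ for $t,\lambda\ge0$. Fix $s$ with $\re s>0$ and put
\[
r(\lambda):=\frac{\re s}{s}\,\frac{U(s,\lambda)}{V(s,\lambda)}.
\]
For $\lambda>0$, analytic continuation in $s$ gives $r(\lambda)=\re s\int_0^\infty e^{-st}h_t(\lambda)dt$. Hence the rational function $r(z^2)$ is bounded by $K_0$ on the real axis and at infinity. It has at most $d':=\deg_\lambda V$ poles $z_j$ in the upper half-plane, counted with multiplicity, and their arguments lie in $[\vartheta^*/2,\pi-\vartheta^*/2]$. The maximum principle, applied to $r(z^2)\prod_j(z-z_j)/(z-\overline{z_j})$, gives
\[
|r(z^2)|\le K_0\prod_j\frac{|z|+|z_j|}{|z-z_j|}
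\]
in the closed upper half-plane. Every $\lambda\in S_\vartheta$ has a square root $z$ there, at an angle of at least $(\vartheta^*-\vartheta)/2$ from each $z_j$. Therefore
\[
|r(\lambda)|\le K_1:=K_0\big(\sin\tfrac{\vartheta^*-\vartheta}{4}\big)^{-d'},
\]
and $K_1$ does not depend on $s$.

We return to the time domain as in~\cite{leveque}. Fix $\lambda\in S_\vartheta$ and $t>0$. The transform $\hat h(s)=U/(sV)$ is strictly proper, has degree at most $d+1$, and satisfies $|\hat h(s)|\le K_1/\re s$ for $\re s>0$. Thus
\[
t\,h_t(\lambda)=-\frac1{2\pi\ii}\int_{\re s=1/t}e^{st}\hat h'(s)\,ds.
\]
On this line, the real and imaginary parts of $\hat h$ are rational functions of degree at most $2(d+1)$, bounded by $K_1t$. Each is constant or takes any value at most $2(d+1)$ times, so each has total variation at most $4(d+1)K_1t$. It follows that $|h_t(\lambda)|\le4e(d+1)K_1/\pi$. The case $t=0$ follows by continuity.
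\end{proof}

\begin{lemma}\label{lem:graphs}
Let $0<\vartheta<\pi/2$ and $0<\alpha'<(1-\sin\vartheta)/2$. There are an integer $m_*$ and $\rho_*>0$ with the following property. For each integer $m\ge m_*$ and each $\lambda\in S_\vartheta$ with $|\lambda|\le\rho_*m^2$, there is $K$ such that, for every $n\ge1$, some $4m^2$-regular graph with at most $K2^n$ nodes carries a vector $f$ with
\[
\|f\|_\infty\ge1,\qquad\|(L-\lambda I)f\|_\infty\le K2^{-\alpha'n}.
\]
\end{lemma}
\begin{proof}
Let $m\ge4$, $\varphi:=\arg\lambda$, $\beta:=\ln2$, and
\[
\Lambda:=\tfrac12\beta^2e^{\ii\varphi}\cos\varphi,\qquad
\ell:=\big\lceil m\sqrt{|\Lambda|/|\lambda|}\,\big\rceil.
\]
Taking $\rho_*$ small makes $\ell$ large, uniformly in $m$ and $\lambda$. Moreover, $\lambda\ell^2/m^2=\Lambda+O(1/\ell)$.

\emph{The graph.} Put $m_j:=\lfloor m2^{j/\ell}\rfloor$ for $0\le j\le\ell$. For $0\le j<\ell$, define the integers
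\[
n_j:=6m\,m_j,\quad
a_j:=m_{j+1}\Big\lceil\frac{m^2}{m_{j+1}}\Big\rceil,\quad
c_j:=\frac{a_jm_j}{m_{j+1}}.
\]
Extend them by $n_{j+\ell}=2n_j$, $a_{j+\ell}=a_j$ and $c_{j+\ell}=c_j$. Since $m_\ell=2m_0$, for all $j\ge0$ we have
\[
n_ja_j=n_{j+1}c_j,\quad m^2\le a_j\le m^2+2m,\quad c_j\le a_j,
\]
and $n_j\ge6m^2$ is even.

Take layers $j=0,\dots,n\ell$, and number the nodes of layer $j$ by $0,\dots,n_j-1$. For $j<n\ell$, join node $i$ of layer $j$ to the nodes $ia_j,\dots,ia_j+a_j-1$ of layer $j+1$, modulo $n_{j+1}$. These nodes are distinct, and each node of layer $j+1$ receives exactly $c_j$ edges. The degrees are now constant on each layer and at most $3m^2$.

Inside each layer, add a circulant graph of the missing degree $\Delta_j\in[m^2,4m^2]$ that brings the total to $4m^2$. Its generators are $\pm1,\dots,\pm\lfloor\Delta_j/2\rfloor$, together with $n_j/2$ if $\Delta_j$ is odd. The resulting graph is simple, connected and $4m^2$-regular, and has at most $K2^n$ nodes.

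\emph{The vector.} Let $f$ take the value $f_j$ on layer $j$, where $f_0=1$, $Q_0=0$ and
\begin{equation}
Q_{j+1}=Q_j-\lambda n_jf_j,\qquad f_{j+1}=f_j+\frac{Q_{j+1}}{n_ja_j}.\label{eq:rec}
\end{equation}
Edges inside layers do not contribute to $Lf$. On each layer $j<n\ell$, the value of $Lf$ is therefore $(Q_j-Q_{j+1})/n_j=\lambda f_j$. On the last layer, the value of $(L-\lambda I)f$ is
\begin{equation}
2^{-n}Q_{n\ell}/n_0-\lambda f_{n\ell}.\label{eq:residual}
\end{equation}

\emph{The decay.} Put $u_j:=\ell Q_j/(m^2n_0)$. Let $M$ be the linear map $(f_0,u_0)\mapsto(f_\ell,u_\ell/2)$ defined by~\eqref{eq:rec} for arbitrary initial data. Doubling both $n_j$ and $Q_j$ leaves~\eqref{eq:rec} unchanged, so
\[
(f_{n\ell},2^{-n}u_{n\ell})^T=M^n(1,0)^T.
\]
By~\eqref{eq:residual}, it suffices to show that $M$ has spectral radius less than $2^{-\alpha'}$.

For $j<\ell$ we have $n_j/n_0=2^{j/\ell}+O(1/m)$ and $a_j/m^2=1+O(1/m)$. Hence the step $(f_j,u_j)\mapsto(f_{j+1},u_{j+1})$ has the matrix
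\[
I+\frac1\ell\left(\begin{bmatrix}0&2^{-j/\ell}\\-\Lambda2^{j/\ell}&0\end{bmatrix}+O\Big(\frac1m+\frac1\ell\Big)\right).
\]
This is a perturbed Euler step for $f'=2^{-x}u$, $u'=-\Lambda2^xf$ on $0\le x\le1$. By the discrete Gronwall inequality, $M$ differs by $O(1/m+1/\ell)$ from the map $(f(0),f'(0))\mapsto(f(1),f'(1))$ of
\[
f''+\beta f'+\Lambda f=0.
\]
The exponential solutions of this equation are $2^{-zx}$ with $z(1-z)=\frac12e^{\ii\varphi}\cos\varphi$, that is,
\[
z=\tfrac12(1\pm\ii e^{\ii\varphi}),\qquad\re z=\tfrac12(1\mp\sin\varphi).
\]
The limiting map thus has spectral radius at most $2^{-(1-\sin\vartheta)/2}<2^{-\alpha'}$. All estimates are uniform over the compact range $|\varphi|\le\vartheta$. Continuity of the spectral radius gives the claim for large $m_*$ and small $\rho_*$.
\end{proof}

Coprime polynomials in two variables have finitely many common zeros, and the zero set of a polynomial in $\mathbb C^2$ has no isolated points. Hence every neighborhood of an unstable pole contains an unstable pole $(s_0,\lambda_0)$ such that, for some entry,
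\begin{equation}
V(s_0,\lambda_0)=0\ne U(s_0,\lambda_0).\label{eq:pole}
\end{equation}

\begin{lemma}\label{lem:transfer}
Let an unstable pole satisfy~\eqref{eq:pole}, and fix $\Delta$. There is $K$ with the following property. On every graph with degrees at most $\Delta$ on which $h_t(L)$ is bounded in $t$, the matrix $Y:=s_0\int_0^\infty e^{-s_0t}h_t(L)dt$ satisfies
\[
\|f\|_\infty\le K(1+\|Y\|_\infty)\|(L-\lambda_0I)f\|_\infty
\]
for all $f$.
\end{lemma}
\begin{proof}
Analytic continuation from large $\re s$ gives $YV(s_0,L)=U(s_0,L)$. Write $V(s_0,\lambda)=V_1(\lambda)(\lambda-\lambda_0)$ and $U(s_0,\lambda)=U(s_0,\lambda_0)+U_1(\lambda)(\lambda-\lambda_0)$ with polynomials $U_1,V_1$. Then
\[
U(s_0,\lambda_0)f=\big(YV_1(L)-U_1(L)\big)(L-\lambda_0I)f.
\]
The claim follows from $\|L\|_\infty\le2\Delta$.
\end{proof}

We now prove the upper bound in Proposition~\ref{prop:general}. If $\vartheta^*=0$, then $\ell^2$-boundedness gives $\Omega(N)\le K\sqrt N$. Otherwise, take any $p>2$ with $1/p>(1-\sin\vartheta^*)/2$, and choose $\vartheta<\vartheta^*$ with $1-2/p<\sin\vartheta$. Lemmas~\ref{lem:contour} and~\ref{lem:sector} give $\Omega(N)\le KN^{1/p}\ln N$.

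The lower bound is trivial if $\vartheta^*=\pi/2$. Otherwise, let $0<\alpha'<(1-\sin\vartheta^*)/2$, and choose $\vartheta\in(\vartheta^*,\pi/2)$ with $\alpha'<(1-\sin\vartheta)/2$. There is an unstable pole satisfying~\eqref{eq:pole} and $|\arg\lambda_0|<\vartheta$. Apply Lemma~\ref{lem:graphs} at $\lambda_0$ with a fixed, sufficiently large $m$. On the resulting graphs, either $h_t(L)$ is unbounded, or Lemma~\ref{lem:transfer} gives
\begin{equation}
c2^{\alpha'n}-1\le\|Y\|_\infty\le\frac{|s_0|}{\re s_0}\sup_{t\ge0}\|h_t(L)\|_\infty.\label{eq:lower}
\end{equation}
Taking the largest $n$ with $K2^n\le N$ gives $\Omega(N)\ge cN^{\alpha'}$ for large $N$. This part does not use $\ell^2$-boundedness.

\subsection{Proof of Proposition~\ref{prop:v1}}\label{app:v1}

Define
\[
\chi_\mu(s,\lambda):=s^2+(\mu+k\lambda)s+\lambda^2,
\]
and let $\vartheta_k(\psi)\in(0,\pi/4]$ be given by
\[
\sin\vartheta_k(\psi)=\min\Big\{\frac k2,\ \sin\Big(\frac\pi4-\frac\psi2\Big)\Big\}.
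\]
Let $g_t(\lambda,\mu)$ be the inverse Laplace transform of $s/\chi_\mu$. It is entire in $(\lambda,\mu)$.

\begin{lemma}\label{lem:roots}
Let $0\le\psi<\pi/2$.
\begin{enumerate}
\item If $0<\vartheta<\vartheta_k(\psi)$, there are $\eta>0$ and $K$ such that, for all $\lambda\in S_\vartheta$ and $\mu\in S_{\psi+\eta}$, both roots of $\chi_\mu(\cdot,\lambda)$ have negative real part and
\[
\|g(\lambda,\mu)\|_{L^r}\le K(\re\mu)^{-1/r},\qquad r=1,2.
\]
\item If $\vartheta_k(\psi)<\varphi<\pi/2$ and $\arg\mu=-\psi$, then $\chi_\mu(\cdot,\rho e^{\ii\varphi})$ has a root with positive real part for some $\rho>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\lambda=\rho e^{\ii\varphi}$ and $\mu$ are nonzero and satisfy
\begin{equation}
|\arg\mu|+2|\varphi|<\pi/2,\qquad2|\sin\varphi|<k.\label{eq:region}
\end{equation}
Zero is not a root. If $s=-\ii\rho\omega$ is a root with real $\omega\ne0$, then $\mu/\rho=\ii\omega-ke^{\ii\varphi}-\ii e^{2\ii\varphi}/\omega$. Therefore
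\begin{align*}
\re\mu&=\rho\cos\varphi\,(2\omega^{-1}\sin\varphi-k),\\
\re(\mu e^{-2\ii\varphi})&=\rho\cos\varphi\,(2\omega\sin\varphi-k).
\end{align*}
Both left sides are positive by~\eqref{eq:region}. This forces $4\sin^2\varphi>k^2$, a contradiction. The region~\eqref{eq:region} is connected and contains the pairs of positive numbers, for which $\chi_\mu$ is Hurwitz. Hence $\chi_\mu$ is Hurwitz on the whole region.

For part~1, choose $\eta>0$ with $\psi+2\vartheta+4\eta<\pi/2$ and $2\sin(\vartheta+\eta)<k$. The pairs $e^{\pm\ii\eta}(\lambda,\mu)$ then satisfy~\eqref{eq:region}. By homogeneity, their roots are $e^{\pm\ii\eta}s_j$, where $s_1,s_2$ are the roots for $(\lambda,\mu)$. It follows that $-\re s_j\ge|s_j|\sin\eta>0$. Label the roots so that $|s_2|\ge|s_1|$. Then $|s_2|\ge|\mu+k\lambda|/2\ge\re\mu/2$. From
\[
\frac{s}{\chi_\mu}=\Big(1+\frac{s_1}{s-s_1}\Big)\frac1{s-s_2}
\]
and Young's convolution inequality, we obtain
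\[
\|g\|_{L^r}\le\Big(1+\frac1{\sin\eta}\Big)(r|s_2|\sin\eta)^{-1/r}.
\]

For part~2, either $2\sin\varphi>k$ or $\psi+2\varphi>\pi/2$. In the first case, let $\rho\to\infty$. The ratios $s_j/\lambda$ tend to the roots of $z^2+kz+1$, so one root $s_j$ has argument tending to $\varphi-\pi/2-\arcsin(k/2)\in(-\pi/2,0)$. In the second case, let $\rho\to0$. One root is $-(1+o(1))\lambda^2/\mu$, and $\lambda^2/\mu$ has argument $2\varphi+\psi\in(\pi/2,3\pi/2)$.
\end{proof}

For~\eqref{eq:v1} we have
\[
T(s,\lambda)=s\big(s^2I+s(A+k\lambda I)+\lambda^2I\big)^{-1},
\]
and $\det(sI-F(\lambda))$ is the product of the $\chi_\mu$ over the eigenvalues $\mu$ of $A$. For $\lambda>0$, the matrix $F(\lambda)$ is Hurwitz by Lemma~\ref{lem:roots}, and the equilibrium of that mode has $\theta=0$. In the mode $\lambda=0$, $w$ is constant and $\theta\to A^{-1}b$. Hence the DP is exact.

Part~1 of the lemma gives $\vartheta^*\ge\vartheta_k(\psi)$. Since $A$ is real, it has an eigenvalue $\mu$ with $\arg\mu=-\psi$. On a corresponding eigenvector, $T$ acts as $s/\chi_\mu$, so $T$ is unbounded near the roots found in part~2. These are unstable poles, and $\vartheta^*=\vartheta_k(\psi)$.

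Let $G_t:=\partial_tH_t$ be the impulse response, and fix $0<\vartheta<\vartheta^*$. Then
\[
G_t(\lambda)=\frac1{2\pi\ii}\oint g_t(\lambda,\mu)(\mu I-A)^{-1}d\mu,
\]
where the contour consists of small fixed circles in $S_{\psi+\eta}$ around the eigenvalues of $A$. Also $G_t(0)=e^{-tA}$. Part~1 of the lemma now yields
\begin{equation}
\sup_{\lambda\in S_\vartheta\cup\{0\}}\|G(\lambda)\|_{L^r}<\infty,\qquad r=1,2.\label{eq:impulse}
\end{equation}
Since $H_0=0$, the case $r=1$ shows that the DP is $\ell^2$-bounded. Proposition~\ref{prop:general} and the identity $\sin(\pi/4-\psi/2)=\sqrt{(1-\sin\psi)/2}$ give $\alpha_1$. The supremum over MDPs follows from~\eqref{eq:psi} and the cycles described after it.

\subsection{Proof of Proposition~\ref{prop:v2}}\label{app:v2}

For~\eqref{eq:v2} we have
\[
T(s,\lambda)=\frac{s}{\chi_1(s,\lambda)}\big((s+\lambda)I+A\big)^{-1}.
\]
The matrix factor is holomorphic and invertible when $\re s>0$ and $\re\lambda>0$. In that region, the unstable poles are therefore exactly the zeros of $\chi_1$. Lemma~\ref{lem:roots} with $\mu=1$ gives $\vartheta^*=\vartheta_k(0)$.

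The impulse response is the convolution of $g_t(\lambda,1)$ with $e^{-t\lambda}e^{-tA}$. The latter is bounded in $L^1$ uniformly over $\re\lambda\ge0$, and $g_t(0,1)=e^{-t}$. Thus~\eqref{eq:impulse} holds again, and the DP is $\ell^2$-bounded.

Each mode $\lambda>0$ is a cascade of Hurwitz systems whose equilibrium has $w=0$. In the mode $\lambda=0$, $v$ is constant, and $\theta$ and $w$ tend to $A^{-1}b$. Hence the DP is exact. Finally, $\sin\vartheta_k(0)=\min\{k,\sqrt2\}/2$, and Proposition~\ref{prop:general} gives $\alpha_2$.

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

Choose $\vartheta\in(\pi/4,\pi/2)$ with $\alpha'<(1-\sin\vartheta)/2$. Let $\Delta:=4m_*^2$, with $m_*$ from Lemma~\ref{lem:graphs}. We show that a DP that is exact on $\Delta$-regular graphs has unstable poles with $|\arg\lambda|<\vartheta$ and $|\lambda|$ arbitrarily small.

\emph{Consequences of exactness.} The circulant graphs with generators $\pm1,\dots,\pm\Delta/2$ provide positive Laplacian eigenvalues $\lambda_n\to0$. Exactness gives $H_t(0)\to A^{-1}$ and $H_t(\lambda_n)\to0$ as $t\to\infty$. By the final value theorem,
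\begin{equation}
\lim_{s\downarrow0}T(s,0)=A^{-1},\qquad\lim_{s\downarrow0}T(s,\lambda_n)=0.\label{eq:dc}
\end{equation}

Take a small circle around $0$ that has no nonzero eigenvalue of $F(0)$ on or inside it. Let $\Pi(\lambda)$ be the associated Riesz projection of $F(\lambda)$. It is holomorphic near $\lambda=0$~\cite[Ch.~II]{kato}. Consider the consensus mode $\dot x=F(0)x+B(0)b$.
\begin{itemize}
\item Its solutions with $b=0$ are bounded, so $F(0)\Pi(0)=0$.
\item It follows that $\frac{d}{dt}\Pi(0)x=\Pi(0)B(0)b$. Boundedness for all $b$ gives $\Pi(0)B(0)=0$.
\item For $b=0$, every point in the range of $\Pi(0)$ is an equilibrium, and its output must be $0$. Hence $C(0)\Pi(0)=0$.
\end{itemize}
We can therefore write $F\Pi=\lambda F_1$, $\Pi B=\lambda B_1$ and $C\Pi=\lambda C_1$, with $F_1,B_1,C_1$ holomorphic near $0$. Splitting the resolvent with $\Pi$ gives
\[
T=T_0+\lambda C_1(sI-\lambda F_1)^{-1}(\lambda B_1+s\Pi X),
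\]
where $T_0$ is holomorphic near $(0,0)$. The last term vanishes when $\lambda=0$ and $s\ne0$, so $T_0(0,0)=A^{-1}$ by~\eqref{eq:dc}.

\emph{A pole of order $o(\lambda)$.} Substituting $s=\lambda z$ gives
\[
T(\lambda z,\lambda)=T_0(\lambda z,\lambda)+\lambda C_1(zI-F_1)^{-1}(B_1+z\Pi X).
\]
For every sufficiently small $\varepsilon>0$, the matrix $F_1(0)$ has no eigenvalue of modulus $\varepsilon$. Then $T(\lambda_nz,\lambda_n)\to A^{-1}$ uniformly on $|z|=\varepsilon$. By~\eqref{eq:dc}, however, this rational function of $z$ has the value $0$ at $z=0$. For large $n$ it violates the mean value property, so $T(\cdot,\lambda_n)$ has a pole with $0<|s|<\varepsilon\lambda_n$.

The denominators $V$ are monic in $s$ up to a constant, because they divide $\det(sI-F(\lambda))$. Near $\lambda=0$, their roots are given by finitely many convergent Puiseux series. Since $\varepsilon$ is arbitrarily small, one of these series has the form
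\[
s=a\lambda^\nu(1+o(1)),\qquad a\ne0,\quad\nu>1,\quad\nu\in\mathbb Q.
\]

\emph{Instability.} Every determination of this series is a root. For $\lambda=\rho e^{\ii\varphi}$ and $\rho\to0$, we thus obtain roots whose arguments tend to
\[
\arg a+\nu\varphi+2\pi\nu j,\qquad j\in\mathbb Z.
\]
Let $\varphi$ range over $(-\vartheta,\vartheta)$. If $\nu$ is an integer, then $\nu\ge2$, and these directions cover an open arc of length greater than $\pi$. Otherwise, they cover open arcs around at least two equally spaced directions. Those directions sum to zero, so one of them has nonnegative real part. In both cases some direction lies in the open right half-plane, which gives the required unstable poles.

Choose such a pole satisfying~\eqref{eq:pole} and $|\lambda_0|<\rho_*m_*^2$. Lemma~\ref{lem:graphs} with $m=m_*$ and Lemma~\ref{lem:transfer} give~\eqref{eq:lower} on $\Delta$-regular graphs. This proves the first assertion.

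\emph{Binary trees.} On the complete binary tree of depth $n$, let $f$ take the value $f_j$ at depth $j$, where $f_0=1$, $f_1=1-\lambda_0/2$ and
\[
2f_{j+1}-(3-\lambda_0)f_j+f_{j-1}=0.
\]
Then $(L-\lambda_0I)f$ vanishes except at the leaves, where it equals $(1-\lambda_0)f_n-f_{n-1}$. The characteristic roots of the recurrence are $1-\lambda_0+O(|\lambda_0|^2)$ and $1/2+O(|\lambda_0|)$. Choose the pole with $\lambda_0\in S_\vartheta$ so small that both lie in the open unit disc. Then $\|(L-\lambda_0I)f\|_\infty\le K2^{-cn}$, and Lemma~\ref{lem:transfer} proves the second assertion.

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Let $i,j$ index the $Nq$ scalar coordinates, and put
\[
\Sigma_r:=\max_i\sum_j\big\|[G(L)]_{ij}\big\|_{L^r},\qquad r=1,2.
\]
On a given graph, the worst value in part~1 is $\Sigma_1$. It is an upper bound by the triangle inequality, and it is attained by matching the signs of the disturbance to the time-reversed impulse response on ever longer disjoint intervals. By the It\^o isometry, the worst value in part~2 is $\Sigma^2$, where
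\[
\Sigma:=\max_{\|\bar\sigma\|_\infty\le1}\max_i\big\|[G(L)\bar\sigma]_i\big\|_{L^2}\le\Sigma_2.
\]

Apply~\eqref{eq:cauchy} to the entries of $G_t$. Minkowski's integral inequality, \eqref{eq:impulse} and~\eqref{eq:contour} give $\Sigma_r\le KN^{1/p}\ln N$ for every $p>2$ with $1/p>\alpha$. This proves both upper bounds.

For the lower bounds, integration by parts shows that the matrix $Y$ of Lemma~\ref{lem:transfer} is a submatrix of $\int_0^\infty e^{-s_0t}G_t(L)dt$. Hence $\|Y\|_\infty\le\Sigma_1$. Splitting a complex input into real and imaginary parts and using the Cauchy--Schwarz inequality also gives $\|Y\|_\infty\le2(2\re s_0)^{-1/2}\Sigma$. The first inequality in~\eqref{eq:lower} now proves parts~1 and~2.

With independent noises, the limiting variance of any output entry of agent $i$ is at most $q$ times the integral of the squared Frobenius norm of the $i$-th block row of $G_t(L)$. By orthonormality of the eigenvectors $\xi_j$, this quantity equals
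\[
q\sum_{j=1}^N[\xi_j]_i^2\int_0^\infty\|G_t(\lambda_j)\|_F^2\,dt.
\]
The weights $[\xi_j]_i^2$ sum to one, so~\eqref{eq:impulse} bounds it independently of the graph. This proves part~3.

\end{document}
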